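# Necessary and Sufficient Conditions for Approximating Fixed Points of Weak Bregman Relatively Nonexpansive Mappings in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a real reflexive Banach space, $f:E\to\mathbb R$ a Legendre function, and $N$ the set of points at which $f$ is not uniformly convex. We determine when every closed convex domain admits a deterministic method that uses only values of the mapping and converges strongly to a fixed point of every weak Bregman relatively nonexpansive mapping. For separable $E$, this happens exactly when the segments contained in $N$ lie on countably many lines. For nonseparable $E$, it happens exactly when $N$ contains no Cantor set. Otherwise even the whole infinite run of a method does not determine the fixed point. The mappings showing this are necessarily discontinuous, but they have closed graphs and are Bregman relatively nonexpansive. The Bregman nearest fixed point can be approximated exactly when, in addition, $f$ is totally convex. We also find the exact conditions for reaching small residuals and for tolerating vanishing errors. In particular, a convergence statement of Chen, Wan, Yuan, and Zheng (2011) for reflexive, smooth, strictly convex spaces is false, and no change of algorithm repairs it.

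## 1. Introduction

In what follows, $E$ is a real reflexive Banach space with dual $E^*$, and $f:E\to\mathbb R$ is a Legendre function. Its Bregman distance [1] is
$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle. \tag{1.1}$$
The letter $C$ stands for a nonempty closed convex subset of $E$, and $F(T)$ for the fixed point set of $T:C\to C$. Strong and weak convergence are written $\to$ and $\rightharpoonup$, and $B(x,r)$ is an open ball. A *segment* is a set $[a,b]$ with $a\ne b$. A *Cantor set* is a homeomorphic copy of $\{0,1\}^{\mathbb N}$ in the norm topology.

Nakajo and Takahashi [2] proved strong convergence of a hybrid projection method for nonexpansive mappings in Hilbert spaces. Matsushita and Takahashi [3] carried it over to relatively nonexpansive mappings in uniformly convex and uniformly smooth spaces. Versions that retain all earlier cuts appear in [4–6], and Bregman versions in reflexive spaces appear in [7, 8]. The simplest scheme that retains its cuts is
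$$K_0=C,\qquad K_{n+1}=\{z\in K_n: D(z,Tx_n)\le D(z,x_n)\},\qquad x_{n+1}=\operatorname{proj}^f_{K_{n+1}}x_0. \tag{1.2}$$

Chen, Wan, Yuan, and Zheng [9] introduced weak Bregman relatively nonexpansive mappings. They studied Mann and Halpern variants of (1.2) in which $T$ is evaluated at $x_n+e_n$ with $e_n\to0$. Their theorems require $f$ to be bounded, uniformly Fréchet differentiable, and totally convex on bounded sets. They also state that, for $f=\frac12\|\cdot\|^2$, it is enough that $E$ be reflexive, smooth, and strictly convex [9, Corollary 3.3]. Bauschke, Chen, and Wang treated the same class of mappings in Hilbert spaces [10] and, with Bregman distances, in Euclidean spaces [11].

Each of these results gives sufficient conditions for one algorithm. They leave open how far the hypotheses could be weakened by a better algorithm. We answer this by allowing every method that learns about $T$ through its values, as in the oracle model of Nemirovski and Yudin [12]. The closest work on algorithm-independent limits that we know is Neumann's [13], on the computability of fixed points of nonexpansive mappings in uniformly convex spaces. Our lower bounds assume neither computability nor continuity of the method.

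Let $N$ be the set of points at which $f$ is not uniformly convex. For deterministic methods, required to exist on every $C$, we prove that the following conditions are necessary and sufficient.

| Task | $E$ separable | $E$ nonseparable |
|---|---|---|
| Converge to a fixed point | the segments in $N$ lie on countably many lines | $N$ contains no Cantor set |
| The same, with observed errors $e_n\to0$ | $N$ contains no segment | $N=\emptyset$ |
| Reach arbitrarily small residuals | $N$ contains no Cantor set | $N$ contains no Cantor set |

In the first two rows, the limit can be made the Bregman nearest fixed point exactly when $f$ is also totally convex. In separable spaces, randomization does not change the first row.

The positive results combine the usual argument for (1.2) with additional evaluations on $N$. The negative results involving $N$ rest on a counting argument. If all values returned to a method come from one countable set, then the method can only ever visit countably many points, and the fixed point can be hidden in a part of $N$ that avoids them.

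## 2. Preliminaries

We use these standard properties of a finite Legendre function on a reflexive space; see [14]. The function $f$ is continuous, strictly convex, and Gâteaux differentiable. Its gradient is injective, locally bounded, and norm-to-weak continuous. Hence $D$ is jointly continuous, and $D(x,y)>0$ for $x\ne y$. The three point identity reads
$$D(x,z)=D(x,y)+D(y,z)+\langle\nabla f(y)-\nabla f(z),x-y\rangle. \tag{2.1}$$
Each function $D(\cdot,x)$ is coercive. It has a unique minimizer $\operatorname{proj}^f_Cx$ on $C$, and
$$D(z,\operatorname{proj}^f_Cx)+D(\operatorname{proj}^f_Cx,x)\le D(z,x),\qquad z\in C. \tag{2.2}$$
The function $z\mapsto D(z,y)-D(z,q)$ is affine, with linear part $\nabla f(q)-\nabla f(y)$. Thus the *cut*
$$H(q,y)=\{z\in E:D(z,y)\le D(z,q)\}$$
is closed and convex. It contains $q$ only if $y=q$.

**Definition 2.1** (see [9]). Let $T:C\to C$ satisfy $F(T)\neq\emptyset$ and $D(p,Tx)\le D(p,x)$ for all $p\in F(T)$ and $x\in C$. Then $T$ is

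1. *Bregman relatively nonexpansive* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$;
2. *weak Bregman relatively nonexpansive* if $x_n\to x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

We write $\mathcal W(C)$ for the second, larger class. For $T\in\mathcal W(C)$, the set $F(T)$ is closed and convex [9, Proposition 2.17]. A *test mapping* is a Bregman relatively nonexpansive $T:E\to E$ with closed graph and exactly one fixed point.

**Definition 2.2** (compare [15, 16]). The function $f$ is *totally convex at* $x$ if $D(y_n,x)\to0$ implies $y_n\to x$. It is *totally convex* if this holds at every $x$. With the arguments of $D$ in the opposite order, put
$$N_c=\Big\{x\in E:\inf_{\|y-x\|=c}D(x,y)=0\Big\},\qquad N=\bigcup_{c>0}N_c.$$

**Remark 2.3.** By (2.1) and the monotonicity of $\nabla f$,
$$t\mapsto D(x,x+tv)\ \text{ is nondecreasing on }[0,\infty). \tag{2.3}$$
So $N_c$ grows as $c$ decreases, and $x\notin N$ if and only if $D(x,y_n)\to0$ implies $y_n\to x$.

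Let $m=(x+y)/2$ and $\Delta(x,y)=f(x)+f(y)-2f(m)$. Then $\Delta(x,y)=D(x,m)+D(y,m)=D(x,y)-2D(m,y)$, and therefore
$$D(x,m)\le\Delta(x,y)\le\min\{D(x,y),D(y,x)\}. \tag{2.4}$$
Hence $N$ is the set of points at which $f$ is not uniformly convex, and $f$ is totally convex outside $N$.

If $E$ is smooth and strictly convex, then $f=\frac12\|\cdot\|^2$ is Legendre. Let $\Sigma$ be the set of unit vectors at which the norm is not locally uniformly convex. In this case (2.4) and homogeneity give
$$N=\{tx:t>0,\ x\in\Sigma\}. \tag{2.5}$$
Moreover, $D(y_n,x)\to0$ holds exactly when $y_n\rightharpoonup x$ and $\|y_n\|\to\|x\|$. So total convexity of this $f$ is the Kadec–Klee property; see also [17].

**Definition 2.4.** A *method* on $C$ is a sequence $\Phi$ of arbitrary maps $\Phi_n:C^n\to C\times E$, $n\ge0$. Its *run* on $T$ is
$$(q_n,x_n)=\Phi_n(Tq_0,\dots,Tq_{n-1}).$$
We call $q_n$ the queries, $Tq_n$ the answers, and $x_n$ the outputs. A method may depend on $E$, $f$, and $C$ in any way. We study four properties of the pair $(E,f)$.

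- **(App)** For every $C$, some method has outputs converging strongly to a point of $F(T)$ for all $T\in\mathcal W(C)$.
- **(Near)** For every $C$ and $\bar x\in C$, some method has outputs converging strongly to $\operatorname{proj}^f_{F(T)}\bar x$ for all $T\in\mathcal W(C)$.
- **(Res)** For every $C$, some method has $\inf_n\|q_n-Tq_n\|=0$ for all $T\in\mathcal W(C)$.
- **(Det)** Some method on $E$ never receives the same sequence of answers from two test mappings with different fixed points.

Clearly (Near) $\Rightarrow$ (App) $\Rightarrow$ (Det). If (Det) fails, no rule applied to the entire run identifies the fixed point. This excludes weak limits, averages, and iterated limits as well.

The following spaces will separate these properties.

**Example 2.5.** For $x$ in the open unit ball of $\ell^2$, put
$$g(x)=\frac{\|\Lambda x\|_2^2}{1-\|x\|_2^2},\qquad \Lambda x=(x_k/k)_{k\ge1}.$$
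Let $G(t,x)=|t|^2+g(x)$ for $t\in\mathbb R^d$. We claim that $\{G\le1\}$ is the unit ball of an equivalent smooth, strictly convex norm on $E_d=\mathbb R^d\times\ell^2$, that this norm fails the Kadec–Klee property, and that
$$\Sigma=\{(t,0):|t|=1\}.$$

Put $m=(x+y)/2$ and $s=1-(\|x\|_2^2+\|y\|_2^2)/2\in(0,1]$. Then $1-\|m\|_2^2=s+\|x-y\|_2^2/4$. The Cauchy–Schwarz inequality gives $\|\Lambda m\|_2^2\le s\,(g(x)+g(y))/2$. Thus
$$g(m)\le\frac{g(x)+g(y)}{2\,(1+\|x-y\|_2^2/4)}. \tag{2.6}$$
So $G$ is strictly convex. It is also even and infinitely differentiable. Since $\Lambda$ is injective, $g$ tends to infinity at each point of the unit sphere of $\ell^2$. Hence $\{G\le1\}$ is a closed, bounded, symmetric convex body whose boundary is $\{G=1\}$. The derivative of $G$ does not vanish there, so the norm is smooth and strictly convex.

Let $u=(t,x)$ and $u_n=(t_n,x_n)$ be unit vectors with $x\ne0$ and $\|u+u_n\|\to2$. The second coordinates of the midpoints have $\ell^2$ norm at most $(1+\|x\|_2)/2<1$. So $G$ is Lipschitz on a uniform neighborhood of the midpoints, and $G((u+u_n)/2)\to1$. Since $g(x)>0$, (2.6) and the parallelogram law give $u_n\to u$.

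Finally, let $|t|=1$ and let $(b_n)$ be the standard basis of $\ell^2$. The unit vectors $\big(\sqrt{1-1/(3n^2)}\,t,\ b_n/2\big)$ converge weakly to $(t,0)$ but not strongly. This proves the claim.

**Lemma 2.6.** *For every $c>0$ we have $\overline{N_c}\subset N$. Every segment in $N$ has a subsegment contained in some $N_r$.*

*Proof.* Fix $x\in E$ and $c>0$. Choose $0<r\le c/2$ and $L$ with $\|\nabla f\|\le L$ on $B(x,3r)$. We show that
$$\overline{N_c}\cap B(x,r)\subset N_r. \tag{2.7}$$
Let $x_j\in N_c\cap B(x,r)$ converge to $x'\in B(x,r)$. By (2.3), there are $y_j$ with $\|y_j-x_j\|=2r$ and $D(x_j,y_j)\to0$. Then
$$D(x',y_j)\le D(x_j,y_j)+2L\|x'-x_j\|\to0,$$
while $\|y_j-x'\|\to2r$. Hence $x'\in N_r$. This proves (2.7) and the first assertion.

By Baire's theorem, a segment in $N$ has a subsegment in some $\overline{N_{1/k}}$. Apply (2.7) at its midpoint. ∎

The next two lemmas contain the standard convergence argument for (1.2); compare [7–11]. By Troyanski's theorem [18], every reflexive space has an equivalent locally uniformly convex norm.

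**Lemma 2.7.** *Let $h$ be an equivalent locally uniformly convex norm on $E$, or let $h=D(\cdot,\bar x)$ with $f$ totally convex. Let $(K_n)$ be a decreasing sequence of closed convex sets with intersection $K\ne\emptyset$. Then the minimizers $x_n$ of $h$ on $K_n$ converge strongly to its minimizer $x$ on $K$.*

*Proof.* Since $h(x_n)\le h(x)$, the sequence is bounded. Each weak cluster point lies in $K$ and minimizes $h$ there. Thus $x_n\rightharpoonup x$ and $h(x_n)\to h(x)$. In the first case, local uniform convexity gives $x_n\to x$. In the second, (2.1) gives $D(x_n,x)\to0$, and total convexity applies. ∎

**Lemma 2.8.** *Let $T\in\mathcal W(C)$, $U\subset C$, and $K=C\cap\bigcap_{u\in U}H(u,Tu)$. Then $F(T)\subset K$. If $w\in K$ belongs to $U$ or to $\overline U\setminus N$, then $w\in F(T)$ and $\inf_{u\in U}\|u-Tu\|=0$.*

*Proof.* The inclusion holds by definition. If $w\in U$, then $w\in H(w,Tw)$, so $Tw=w$. Otherwise take $u_n\in U$ with $u_n\to w$. Then $D(w,Tu_n)\le D(w,u_n)\to0$. Since $w\notin N$, we get $Tu_n\to w$. Hence $u_n-Tu_n\to0$ and $w\in F(T)$. ∎

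We now construct the answers used in the lower bounds.

**Lemma 2.9.** *For every nonempty separable set $M\subset N$ there is a countable set $Z\subset E$ with the following property. Let $c,\eta>0$, let $I\subset M\cap N_c$ be a point or a segment, let $q\notin I$, and put $z^*=\operatorname{proj}^f_Iq$. Then some $y\in Z$ satisfies*
$$D(z,y)<D(z,q)\quad(z\in I),\qquad \|y-q\|>c/10, \tag{2.8}$$
$$D(z^*,y)<\eta,\qquad \|y-z^*\|>c/10. \tag{2.9}$$

*Proof.* For rational $r>0$ and $k\ge1$, consider the open sets
$$V(y,r,k)=\{x:\|y-x\|>r,\ D(x,y)<1/k\},\qquad y\in E.$$
Since $M$ is separable, for each $(r,k)$ countably many of these sets cover the same part of $M$ as all of them do. Let $Y$ be the closed linear span of $M$ and all the points $y$ so selected. Let $Z$ be a countable dense subset of $Y$.

Since $z^*\in M\cap N_c$, this choice and (2.3) provide $y_k\in Y$ with $\|y_k-z^*\|=c/2$ and $D(z^*,y_k)\to0$. Replace $y_k$ by $(y_k+z^*)/2$ whenever $\|y_k-q\|<c/8$. We then have
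$$\|y_k-q\|\ge c/8,\qquad \|y_k-z^*\|\ge c/4,\qquad D(z^*,y_k)\to0.$$

For $v\in E$ and $t>0$, (2.1) and $D(z^*+tv,y_k)\ge0$ give
$$\limsup_k\langle\nabla f(y_k)-\nabla f(z^*),v\rangle\le D(z^*+tv,z^*)/t.$$
Letting $t\downarrow0$ and using $\pm v$, we obtain $\nabla f(y_k)\rightharpoonup\nabla f(z^*)$. By (2.1) and (2.2), for every $z\in I$,
$$D(z,y_k)\to D(z,z^*)\le D(z,q)-D(z^*,q)<D(z,q).$$
The first inequality of (2.8) is affine in $z$, so it need only be checked at the endpoints of $I$. Hence $y_k$ satisfies (2.8) and (2.9) for large $k$. These conditions are open in $y$, so a point of $Z$ satisfies them too. ∎

For a method $\Phi$ on $E$, let $Q(\Phi,Z)$ be the set of all queries that the maps $\Phi_n$ produce from tuples of points of $Z$. This set is countable. If $T$ maps it into $Z$, then by induction every query in the run on $T$ belongs to it.

**Proposition 2.10.** *Let $M$, $Z$, $I$, and $c$ be as in Lemma 2.9, and let $\Phi$ be a method on $E$ with $Q(\Phi,Z)\cap I=\emptyset$. Then there are a set $\Omega\supset I$ and test mappings $T_p$, $p\in\Omega$, with $F(T_p)=\{p\}$, which all give $\Phi$ the same answers. In their common run, $\|q_n-T_pq_n\|>c/10$ for all $n$. If $E$ is nonseparable, $\Omega$ contains a line.*

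*Proof.* Enumerate $Q=Q(\Phi,Z)$ without repetitions as $u_1,u_2,\dots$. Choose $a_i\in Z$ by Lemma 2.9 with $q=u_i$ and $\eta=1/i$. The sequence $(a_i)$ has no convergent subsequence. Otherwise (2.9) and the compactness of $I$ would give distinct points $z,y$ with $D(z,y)=0$. Put
$$\Omega=\{p\in E:D(p,a_i)<D(p,u_i)\text{ for all }i\}.$$
Then $I\subset\Omega$ and $\Omega\cap Q=\emptyset$.

If $E$ is nonseparable, so is $E^*$. By reflexivity, some $v\ne0$ is then annihilated by all the functionals $\nabla f(u_i)-\nabla f(a_i)$. It follows that $I+\mathbb Rv\subset\Omega$.

It remains to extend $u_i\mapsto a_i$ to a test mapping with a given fixed point $p\in\Omega$. Since $N\neq\emptyset$, the space $E$ is infinite dimensional. Choose a normalized basic sequence and index it as $(b_{i,k})_{i\ge1,\,k\ge0}$. Let $\gamma_i:[0,\infty)\to E$ be affine between consecutive integers, with $\gamma_i(k)=b_{i,k}$. Define
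$$\psi(x)=\sum_i2^{-i}\gamma_i\big(1/\|x-u_i\|\big),\qquad x\notin Q.$$
This function is continuous on $E\setminus Q$, and $\|\psi\|\le1$.

If $x_n\notin Q$ and $x_n\to u_i$, then $\psi(x_n)$ diverges. Indeed, it has a coefficient of size at least $2^{-i-1}$ at some $b_{i,k_n}$ with $k_n\to\infty$. On the other hand, the coefficient functionals tend to zero uniformly on compact subsets of the closed span of the basic sequence.

Choose $r,L>0$ with $\|\nabla f\|\le L$ on $B(p,2r)$, so that $D(p,y)\le2L\|y-p\|$ there. Put
$$\rho(x)=\min\Big\{r,\ \frac{\|x-p\|}2,\ \frac{D(p,x)}{2L}\Big\},\qquad T_px=\begin{cases}a_i,&x=u_i,\\ p+\rho(x)\psi(x),&x\notin Q.\end{cases}$$
Then $T_pp=p$ and $D(p,T_px)\le D(p,x)$ for all $x$. The residual $\|x-T_px\|$ exceeds $c/10$ on $Q$ and is at least $\|x-p\|/2$ elsewhere. Thus $x_n-T_px_n\to0$ forces $x_n\to p$. So $T_p$ is Bregman relatively nonexpansive and $F(T_p)=\{p\}$.

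To see that the graph is closed, let $x_n\to x$ and $T_px_n\to y$. If $(x_n)$ has a constant subsequence, then $y=T_px$. Otherwise $x_n\notin Q$ for large $n$, because $(a_i)$ has no convergent subsequence. Then $x\notin Q$, since $\rho$ is continuous and positive on $Q$ while $\psi(x_n)$ would diverge. Continuity on $E\setminus Q$ gives $y=T_px$. ∎

## 3. Main Results

We begin with exact evaluations. In every method constructed below, $x_n$ is the minimizer of $h$ on the intersection $K_n$ of $C$ with the cuts from the first $n$ evaluations. Here $h$ is an equivalent locally uniformly convex norm unless stated otherwise. By Lemma 2.7, $x_n$ converges strongly to the minimizer of $h$ on $K=\bigcap_nK_n\supset F(T)$. Only the queries need to be specified.

**Theorem 3.1.** *Let $E$ be a separable reflexive Banach space and $f:E\to\mathbb R$ a Legendre function. Then (App) and (Det) are both equivalent to the following condition:*
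$$\text{the segments contained in }N\text{ lie on at most countably many lines.} \tag{3.1}$$

*Proof.* Assume (3.1), with lines $\ell_1,\ell_2,\dots$. Query all points of a countable set $U\subset C$ that contains a dense subset of $C$ and a dense subset of each $C\cap\ell_j$. We claim that $K=F(T)$.

Suppose that $x\in K\setminus F(T)$, and take $p\in F(T)$. Since $K$ is convex and $F(T)$ is closed, $[x,p]$ contains a segment $I\subset K\setminus F(T)$. By Lemma 2.8, $I\subset N$ and $I\cap U=\emptyset$. But then $I$ lies on some $\ell_j$ and must meet $U$. This contradiction proves the claim, and (App) follows. We know that (App) implies (Det).

Now suppose that (3.1) fails, and let $\Phi$ be a method on $E$. Take $Z$ from Lemma 2.9 with $M=N$, and put $Q=Q(\Phi,Z)$. Only countably many lines contain two points of $Q$. So some segment in $N$ contains at most one point of $Q$. By Lemma 2.6, it has a subsegment $I$ that misses $Q$ and lies in some $N_c$. Proposition 2.10 gives test mappings with different fixed points and identical answers. Hence (Det) fails. ∎

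**Theorem 3.2.** *Let $E$ be a reflexive Banach space and $f:E\to\mathbb R$ a Legendre function. Then (Res) holds if and only if*
$$N\text{ contains no Cantor set.} \tag{3.2}$$
*If $E$ is nonseparable, (App) and (Det) are also equivalent to (3.2).*

*Proof.* Suppose that $M\subset N$ is a Cantor set, and take $Z$ from Lemma 2.9. Given a method $\Phi$ on $E$, choose $x\in M\setminus Q(\Phi,Z)$ and $c$ with $x\in N_c$. Apply Proposition 2.10 with $I=\{x\}$. All residuals exceed $c/10$, so (Res) fails. If $E$ is nonseparable, $\Omega$ contains a line, so (Det) and (App) fail too.

Conversely, assume (3.2). We construct one method that gives both (App) and (Res).

Every nonempty subset of $N_{1/k}$ has an isolated point. Otherwise its closure would be a nonempty perfect set, contained in $N$ by Lemma 2.6. Such a set in a complete metric space contains a Cantor set. By removing isolated points one at a time, transfinitely, we can therefore well-order $C\cap N_{1/k}$ so that each point has a neighborhood containing no later point.

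For $n\ge0$ and $k,m\ge1$, let $s(n,k,m)$ be the last element of $C\cap N_{1/k}\cap B(x_n,1/m)$ if there is one, and $x_n$ otherwise. Put $s(n,0,m)=x_n$. Fix a sequence $(n_j,k_j,m_j)_{j\ge0}$ that contains every triple and satisfies $n_j\le j$. At step $j$, query $s(n_j,k_j,m_j)$. Let $U$ be the set of all queries, and let $x=\lim x_n\in K$.

Every $x_n$ belongs to $U$, so $x\in\overline U$. If $x\notin N$, Lemma 2.8 applies to $x$.

If $x\in N_{1/k}$, choose $m$ such that $B(x,2/m)$ contains no later point of $C\cap N_{1/k}$. Then choose $n$ with $\|x_n-x\|<1/m$. We get $s(n,k,m)=x$, so $x\in U$, and Lemma 2.8 applies again.

In both cases $x\in F(T)$ and $\inf_j\|q_j-Tq_j\|=0$. ∎

**Remark 3.3.** The counterexamples in these two theorems cannot be continuous. If $T$ is continuous, the choice $q_n=x_n$ works for every Legendre $f$. Indeed, its limit $x$ satisfies
$$D(x,Tx)=\lim D(x,Tx_n)\le\lim D(x,x_n)=0.$$

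The next obstruction is of a different kind, and it already occurs in convex minimization. The *proximal mapping* of a continuous convex function $g\ge0$ sends $q$ to the minimizer of $g+D(\cdot,q)$.

**Theorem 3.4.** *Let $E$ be a reflexive Banach space and $f:E\to\mathbb R$ a Legendre function. Then (Near) holds if and only if (App) holds and $f$ is totally convex.*

*More precisely, suppose that $f$ is not totally convex at $z$, and let $\bar x\neq z$. Then no method on $E$ converges strongly to $\operatorname{proj}^f_{F(T)}\bar x$ for all Bregman relatively nonexpansive $T$. Nor does any method do so for all proximal mappings in $\mathcal W(E)$.*

*Proof.* Suppose that (App) holds and $f$ is totally convex. Use the method of Theorem 3.1 or 3.2 with $h=D(\cdot,\bar x)$. Its limit $\operatorname{proj}^f_K\bar x$ belongs to $F(T)\subset K$, so it equals $\operatorname{proj}^f_{F(T)}\bar x$. It remains to prove the second paragraph of the theorem.

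*Step 1: segments on which the projection is far from $z$.* There are $c>0$ and points $z_j$ with $\|z_j-z\|=c$ and $D(z_j,z)\to0$. Weak lower semicontinuity gives $z_j\rightharpoonup z$. Put $v=\bar x-z$ and $\xi=\nabla f(z)-\nabla f(\bar x)$, so that $\langle\xi,v\rangle<0$. Consider the open set
$$O=\{w:2D(w,z)+\langle\xi,w-z\rangle<0\}.$$
By (2.1), $D(u,\bar x)-D(z,\bar x)=D(u,z)+\langle\xi,u-z\rangle$. Let $w\in O$. This expression is at least $\frac12\langle\xi,w-z\rangle$ on the first half of $[z,w]$, and is smaller at $u=w$. Hence
$$\|\operatorname{proj}^f_{[z,w]}\bar x-z\|\ge\|w-z\|/2,\qquad w\in O. \tag{3.3}$$

For $w_{j,t}=(z_j+z)/2+tv$, convexity gives
$$\limsup_j\big(2D(w_{j,t},z)+\langle\xi,w_{j,t}-z\rangle\big)\le D(z+2tv,z)+t\langle\xi,v\rangle.$$
The right side is negative for small $t>0$. A diagonal choice with $t\downarrow0$ yields $w_m\in O$ with $w_m\rightharpoonup z$ and $\|w_m-z\|>c/3$.

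Choose segments $S_m\subset O\setminus B(z,c/3)$ through $w_m$, with lengths tending to zero, none lying on a line through $z$. Put
$$W_m=\overline{\operatorname{conv}}\Big(\{z\}\cup\bigcup_{l\ge m}S_l\Big).$$
For each $\zeta\in E^*$ we have $\sup_{W_m}\zeta\to\langle\zeta,z\rangle$. In particular, $\bigcap_mW_m=\{z\}$.

*Step 2: mappings that reveal a decreasing sequence of sets gradually.* A *chain* is a decreasing sequence $(L_n)_{n\ge1}$ of bounded closed convex sets containing $z$. Write $L_\infty$ for its intersection. We give two ways to attach to each chain a mapping $T$ with $F(T)=L_\infty$ and the following property.

$(*)$ For every $q\notin L_\infty$ there is $r$ such that all chains beginning with $L_1,\dots,L_r$ give the same value $Tq$.

For the first construction, put $Tq=q$ on $L_\infty$. Elsewhere put $Tq=\operatorname{proj}^f_{L_{n(q)}}q$, where $n(q)$ is the least $n$ with $\operatorname{dist}(q,L_n)\ge1/n$. Set $n(q)=\infty$ on $L_\infty$. Property $(*)$ is immediate. If $q_k\rightharpoonup x$ and $q_k-Tq_k\to0$, then $n(q_k)\to\infty$ and $Tq_k\rightharpoonup x$, so $x\in L_\infty$. Together with (2.2), this shows that $T$ is Bregman relatively nonexpansive.

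For the second, let $T$ be the proximal mapping of
$$g=\sup_n2^{-n}\operatorname{dist}(\cdot,L_n)^2.$$
This continuous convex function vanishes exactly on $L_\infty$, and $\nabla f(q)-\nabla f(Tq)\in\partial g(Tq)$. By (2.1),
$$g(Tq)+D(p,Tq)\le D(p,q),\qquad p\in L_\infty.$$
It follows that $F(T)=L_\infty$ and, by continuity of $g$ and $D$, that $T\in\mathcal W(E)$.

Since $0\le g\le\operatorname{dist}(\cdot,L_\infty)^2$, we have $\partial g=\{0\}$ on $L_\infty$. So $q\notin L_\infty$ implies $Tq\notin L_\infty$. Near $Tq$, one term of the supremum is then bounded away from zero. For every chain, the terms with $n>r$ are at most $2^{-r}\|\cdot-z\|^2$. Thus, for large $r$, the sets $L_1,\dots,L_r$ determine $g$ near $Tq$. A local minimizer of a convex function is global, and $(*)$ follows.

*Step 3: forcing oscillation.* Fix either construction, and suppose that a method converges to $\operatorname{proj}^f_{L_\infty}\bar x$ for every chain. We build a chain in stages. At the start of a stage, a finite initial part is fixed, and all its sets contain $W_m$ for some $m$. Increase $m$ so that it exceeds the stage number. At the first stage the initial part is empty.

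For each $w\in S_m$, choose closed segments $S_m=I_0(w)\supset I_1(w)\supset\cdots$ by successive bisection, all containing $w$. Continue the fixed initial part with the sets
$$\overline{\operatorname{conv}}\big(I_k(w)\cup W_{m+k+1}\big),\qquad k=0,1,\dots.$$
The first of these is $W_m$. Comparing suprema of functionals shows that their intersection is $[z,w]$. Let $T^w$ be the mapping attached to this chain.

Only countably many finite initial parts occur as $w$ varies. By $(*)$ and $T^wz=z$, the set $\{T^wq:w\in S_m,\ q\notin(z,w]\}$ is countable for each $q$. By induction on time, there is therefore one countable set that contains, for every $w$, all queries made on $T^w$ up to and including the first query in $(z,w]$.

The uncountably many sets $(z,w]$ are pairwise disjoint, so one of them misses this countable set. For that $w$, the method never queries $(z,w]$.

By (3.3), the outputs on $T^w$ converge to a point at distance at least $c/6$ from $z$. Choose $n$ larger than the stage number with $\|x_n-z\|>c/10$. By $(*)$, a finite initial part of the chain determines the first $n$ answers. Fix such a part, long enough to include the term $W_m$. All its sets contain $W_{m'}$ for large $m'$, so the next stage can begin.

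The resulting chain has intersection $\{z\}$. Its run reproduces every finite run fixed along the way, so $\|x_n-z\|>c/10$ for infinitely many $n$. This is a contradiction. ∎

We next allow errors of the kind used in [9]. A *method with errors* requests $q_n$ and receives the pair $(u_n,Tu_n)$, where $u_n=q_n+e_n\in C$ and $e_n\to0$. Its requests and outputs are arbitrary functions of the earlier pairs. It must succeed for every such error sequence.

**Theorem 3.5.** *Let $E$ be a reflexive Banach space and $f:E\to\mathbb R$ a Legendre function. For methods with errors, (App) holds if and only if either $N=\emptyset$, or $E$ is separable and $N$ contains no segment. For these methods, (Near) holds if and only if, in addition, $f$ is totally convex.*

*Proof.* Use the cuts $H(u_n,Tu_n)$. If $N=\emptyset$, request $q_n=x_n$. Then $u_n\to\lim x_n$, and Lemma 2.8 shows that this limit is fixed.

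If $E$ is separable and $N$ contains no segment, request each point of a countable dense subset of $C$ infinitely often. The points $u_n$ are then dense in $C$, so $K\setminus F(T)\subset N$ by Lemma 2.8. If $K\setminus F(T)$ were nonempty, it would contain a segment. Hence $K=F(T)$. In either case, if $f$ is totally convex, the choice $h=D(\cdot,\bar x)$ gives (Near).

Suppose that the condition fails. Choose a set $I$ in some $N_c$ that is a segment if $E$ is separable and a point otherwise. Choose $e\in E$ with $(I+te)\cap I=\emptyset$ for all $t>0$. Given a method with errors on $E$, let $e_n=e/(n+1)$ when $q_n\in I$, and $e_n=0$ otherwise. This produces an exact method whose queries $u_n$ never lie in $I$. Proposition 2.10, with $M=I$, gives two test mappings with different fixed points and the same run. So (App) fails.

Finally, taking $e_n=0$ and applying Theorem 3.4 shows that (Near) requires total convexity. ∎

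A *randomized method* is a family of methods indexed by a probability space such that, for each fixed tuple of answers, the next query and output are measurable.

**Theorem 3.6.** *Let $E$ be separable and reflexive, let $f:E\to\mathbb R$ be Legendre, and suppose that (3.1) fails. For every randomized method on $E$ there is a Bregman relatively nonexpansive mapping with a unique fixed point $p$ such that $x_n\rightharpoonup p$ has probability zero.*

*Proof.* Take $Z$ from Lemma 2.9 with $M=N$. The tuples from $Z$ produce countably many random queries. Let $\mu_1,\mu_2,\dots$ be their laws, and put $\mu=\sum_j2^{-j}\mu_j$.

Only countably many lines contain two atoms of $\mu$. Distinct lines share at most one point, so only countably many lines have positive measure under the nonatomic part of $\mu$. By Lemma 2.6, there is therefore a segment $I$ in some $N_c$ with $\mu(I)=0$.

Enumerate $Z$. For $q\notin I$, let $a(q)$ be its first point satisfying (2.8). The map $a$ is Borel, because (2.8) is open in $q$. For $p\in I$, put $T_p=a$ off $I$ and $T_p=p$ on $I$. Then $F(T_p)=\{p\}$, we have $D(p,T_pq)\le D(p,q)$ for all $q$, and $q_k-T_pq_k\to0$ forces $q_k\to p$. So $T_p$ is Bregman relatively nonexpansive.

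Outside one null set, no query lies in $I$ and the run does not depend on $p$. The events $\{x_n\rightharpoonup p\}$, $p\in I$, are measurable because $E^*$ is separable. They are pairwise disjoint outside that null set. Hence all but countably many have probability zero. ∎

If $f=\frac12\|\cdot\|^2$, the Bregman relatively nonexpansive mappings are the relatively nonexpansive mappings of [3]. Our conditions then take a simple form.

**Corollary 3.7.** *Let $E$ be reflexive, smooth, and strictly convex, and let $f=\frac12\|\cdot\|^2$.*

1. *(App) holds if and only if $E$ is locally uniformly convex, or $E$ is separable and $\Sigma$ is countable. The same is true of (Det).*
2. *(Near) holds if and only if (App) holds and $E$ has the Kadec–Klee property.*
3. *Each of (Res), (App) with errors, and (Near) with errors holds if and only if $E$ is locally uniformly convex.*

*Proof.* Use (2.5). If $\Sigma$ is countable, $N$ is covered by countably many lines, and every segment in $N$ lies on one of them. If $\Sigma$ is uncountable, (3.1) fails. If $\Sigma\ne\emptyset$, then $N$ contains a segment and hence a Cantor set. Now apply Theorems 3.1, 3.2, 3.4, and 3.5, together with Remark 2.3. ∎

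The uniform convexity assumed in [3] also has an exact role.

**Theorem 3.8.** *Let $E$ and $f$ be as in Corollary 3.7, and let $C$ be the closed unit ball. Then $E$ is uniformly convex if and only if, for every $\varepsilon>0$, there are an integer $n$ and a method such that*
$$\min_{j<n}\|q_j-Tq_j\|<\varepsilon\qquad\text{for all }T\in\mathcal W(C).$$

*Proof.* Run (1.2) from $x_0=0$. By (2.2), $\sum_jD(x_{j+1},x_j)\le\frac12$. So for some $j<n$,
$$D(x_{j+1},Tx_j)\le D(x_{j+1},x_j)\le\frac1{2n}.$$
If $E$ is uniformly convex, (2.4) shows that $x_j$ and $Tx_j$ are both at distance less than $\varepsilon/2$ from $x_{j+1}$ once $n$ is large enough in terms of $\varepsilon$.

Suppose that $E$ is not uniformly convex. There are $c>0$ and unit vectors $a_k,a_k'$ with $\|a_k-a_k'\|\ge3c$ and $\|a_k+a_k'\|\to2$. Their normalized midpoints $b_k$ satisfy $\|a_k-b_k\|\ge c$ for large $k$, and
$$D(a_k,b_k)=1-\langle\nabla f(b_k),a_k\rangle\to0.$$
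Fix $n$ and a method, and put $l_j=4^{-j}/2$. Choose unit vectors $a,b$ with $\|a-b\|\ge c$ and $D(a,b)\le l_n^2/4$. For $s,t\in[0,1]$,
$$D(sa,ta)=\tfrac12(s-t)^2,\qquad D(sa,tb)=\tfrac12(s-t)^2+stD(a,b),\qquad D(sa,q)\ge\tfrac12(s-\|q\|)^2.$$

Start with $J_0=[\frac12,1]$. Given the query $q_j$, $j<n$, let $J_{j+1}$ be an outer quarter of $J_j$ at distance at least $l_{j+1}$ from $\|q_j\|$. Let $t$ be the midpoint of $J_{j+1}$. Both $y=ta$ and $y=tb$ satisfy
$$D(sa,y)\le\tfrac38l_{j+1}^2<D(sa,q_j),\qquad s\in J_{j+1}.$$
Answer with one of them that is at distance at least $c/4$ from $q_j$. If $q_j$ was queried before, repeat the earlier answer instead.

Finally, choose $s\in J_n$ and put $Tx=sa$ at every unqueried point. This $T$ is relatively nonexpansive, with $F(T)=\{sa\}$, and the first $n$ residuals are at least $c/4$. So no $n$ works for $\varepsilon=c/4$. ∎

We close by comparing these results with [9].

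**Remark 3.9.** The hypotheses of [9, Theorem 3.1] include total convexity on bounded sets, which implies $N=\emptyset$. By Theorem 3.5 and Remark 2.3, the condition $N=\emptyset$ alone allows strong convergence to the nearest fixed point in the presence of errors.

**Remark 3.10.** Corollary 3.3 of [9] asserts that a particular method converges strongly to the nearest fixed point of every relatively nonexpansive mapping in every reflexive, smooth, strictly convex space. In such a space, however, $\frac12\|\cdot\|^2$ need not satisfy the hypotheses of [9, Theorem 3.1]. By Corollary 3.7, the assertion fails for every method in the spaces of Example 2.5, which are isomorphic to $\ell^2$.

- In $E_1$, the set $\Sigma$ has two points. Thus (App) holds, while (Near) and (Res) fail.
- In $E_2$, the set $\Sigma$ is a circle. Thus even (Det) fails.

**Remark 3.11.** Adding the Kadec–Klee property does not repair the assertion. De Bernardi and Somaglia [19] showed that every infinite dimensional separable Banach space has an equivalent smooth norm that is average locally uniformly rotund but not locally uniformly convex. Every unit vector of such a norm is a denting point of the ball, so the norm is strictly convex and has the Kadec–Klee property.

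Let $X$ be $\ell^2$ with such a norm. Then $X\oplus_2\mathbb R$ is reflexive, smooth, and strictly convex, and it has the Kadec–Klee property. Its Bregman distance is the sum of those of the two factors, so its set $N$ contains $\{x\}\times\mathbb R$ for some $x\ne0$. Hence $\Sigma$ is uncountable, and (Det) fails.

## 4. Conclusions

For a finite Legendre function on a reflexive Banach space, the set $N$ and the separability of the space decide whether fixed points of weak Bregman relatively nonexpansive mappings can be approximated. Total convexity is the exact additional requirement for selecting the nearest fixed point. For the squared norm, local uniform convexity is the exact requirement for tolerating vanishing errors or reaching small residuals. Uniform convexity is the exact requirement for bounding, on the unit ball, the number of evaluations needed to reach a given residual.

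When $N\neq\emptyset$, our methods use dense sets of queries or detailed knowledge of $N$, and no claim is made about their efficiency. Randomized methods have been treated only for convergence to a fixed point in separable spaces.
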